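\documentclass[prl,amsmath,amssymb,twocolumn]{revtex4}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\Cp}{\mathcal{C}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sharp limits to resonant signal transmission in passive dendrites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Resonant membrane currents have been proposed as a way to carry dendritic signals farther than classical cable theory allows. We bound what any such currents can achieve in a linear, time-invariant dendrite with ohmic cytoplasm, allowing taper, side branches and different local kinetics at every point. If the dendrite is passive, its mean logarithmic gain on any frequency set of width $B$ is at most that of the bare resistor--capacitor cable along the same path on $[0,B]$. For every set, some passive membrane attains this bound. Hence passive resonance never raises the Shannon capacity of a synapse-to-soma path under white read-out noise. Under distributed white noise it can at most double the capacity, and the factor two is sharp. We also find the sharp range--bandwidth exponent of long passive cables with resistive terminations.
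\end{abstract}

\maketitle

Cable theory treats a dendrite as a distributed circuit of resistors and capacitors, in which a synaptic signal fades with distance, and fades faster at higher frequency \cite{rall}. In the presence of noise this attenuation restricts the information that a synapse can deliver to the soma \cite{manwani}, much as it restricts the bit rate of a resistive wire \cite{miller}.

Additional membrane dynamics changes the picture. Koch \cite{koch} showed that linearized voltage-gated currents can turn the cable into a band-pass filter, and such resonances are widely observed \cite{hutcheon}. Manwani and Koch \cite{manwani} computed information rates for weakly active cables with distributed noise. Lazarevich and Kazantsev \cite{lk} proposed that the excess charge near ion channels makes even a passive dendrite resonant. From their equation
\begin{equation}
V_T+V=V_{XX}+\gamma\,(V_{TXX}-V_{TT}) \label{lk}
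\end{equation}
they predicted a frequency band in which travelling waves reach farther than classical signals. These works examine particular kinetics. They leave open how much \emph{any} kinetics could gain, especially if it can be tuned separately at every point.

Network theory answers this question in special cases. Bode \cite{bode} proved that a passive network in parallel with a single capacitor can at most double its gain--bandwidth product. Related bounds concern reflection and scattering at one or several ports \cite{fano,nie,han} and scalar passive response functions \cite{bernland}. If the kinetics is the same everywhere, the transfer function is a composition of two analytic functions, and Littlewood's subordination principle \cite{littlewood} applies. We know of no earlier sharp bound for transmission through a chain of compartments that load one another and have independent kinetics.

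This Letter gives such bounds for linear, time-invariant dendrites with ohmic cytoplasm and local membrane currents. The main step is an exact factorization of the transfer function of a compartmental cable. It has one factor for each mode of the classical cable, although the added currents mix these modes. It shows that passive resonance can move the passband anywhere but cannot improve its mean logarithmic gain (Theorem~\ref{t1}). We then deduce sharp limits on the capacity under white noise (Theorem~\ref{t2}). A separate argument gives the best possible attenuation exponent of a passive, resistively terminated cable over a given bandwidth (Theorem~\ref{t3}). Standard facts on half-plane function theory are taken from \cite{garnett}.

We begin with the model. Consider the path from a synapse to the soma, and let the coordinate $x\in[0,R]$ be the axial resistance measured from the synapse. This choice absorbs any taper. At complex frequency $s$ the current leaving the element $dx$ is $V(x)\,q(dx,s)$, where
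\begin{equation}
q=s\,c+g+y(s),\qquad \re y(s)\ge0\quad(\re s>0). \label{q}
\end{equation}
The capacitance $c\ne0$ is a finite positive measure on $[0,R]$. The conductance $g$ is a finite real measure with $g\ge-Gc$ for some constant $G\ge0$. The complex measure $y(s)$ contains all remaining dynamics. We assume that it is analytic in $s$ in the total variation norm, is real for real $s$, and has a limit in that norm as $\re s\downarrow0$ for almost every $\im s$. The dendrite is called \emph{passive} if $g\ge0$. The \emph{bare cable} has the same $c$ and $g$ but $y=0$, and its quantities carry the subscript $0$.

This class is wide. Equation (\ref{lk}) has $q=[s+1/(1+\gamma s)]\,dx$, so it is passive, and its bare cable has no leak. A linearized gating variable contributes $a/(1+s\tau_a)$ with $\tau_a>0$. The real part of this term is at least $\min(a,0)$, so resonant currents ($a>0$) belong to $y$, while amplifying currents ($a<0$) also lower $g$. A passive spine or side branch is an atom of $y$ equal to its input admittance.

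Let the voltage $u$ and axial current $J$ solve
\begin{equation}
u(x)=1+\int_0^xJ\,d\xi,\qquad J(x)=\int_{[0,x]}u\,dq, \label{uJ}
\end{equation}
and put $D(s)=J(R)$. Thus $u$ is the response to a current $D$ injected at the soma. By reciprocity, a unit current injected at $x$ produces the somatic voltage $u(x)/D$, and a unit axial electromotive force at $x$ produces $\pm J(x)/D$. The transfer impedance from synapse to soma is therefore $Z=1/D$.

We shall approximate the cable by ladders. Put $h=R/n$ and $x_j=jh$. Move the mass that $q$ has in $(x_{j-1},x_j]$ to $x_j$, and add a capacitance $n^{-2}$ at each node. Iterating (\ref{uJ}) gives
\begin{equation*}
u(x)=1+\sum_{k\ge1}\int (x-\xi_k)_+\prod_{j<k}(\xi_{j+1}-\xi_j)_+\,dq^{\otimes k}.
\end{equation*}
The kernels are continuous, and the $k$th term is at most $(R\|q\|)^k/(k^kk!)$ in modulus. Hence the ladder voltages converge uniformly to $u$. The ladder currents converge boundedly to $J$, at $x=R$ and at all but countably many other points. For the bare cable the convergence is locally uniform in $s\in\mathbb C$, and $D_0$ is an entire function of order at most $1/2$. It is not constant, since $D_0(t)\ge\int(t\,dc+dg)$ for real $t>G$.

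On a ladder, Cramer's rule expresses $u(x_j)$ as $h^j$ times the determinant of the admittance matrix of the nodes $0,\dots,j-1$, with node $j$ grounded. Likewise $J(x_j)$ is $h^j$ times the determinant for the ladder cut after node $j$. Each of these matrices has the form
\begin{equation*}
M(s)=A+sC+\mathrm{diag}\,\big(y_i(s)\big).
\end{equation*}
Here $C$ is positive and diagonal, $A$ is real symmetric, and $A\ge-GC$. In the passive case $A\ge0$. Let $\lambda_k$ be the eigenvalues of $C^{-1/2}AC^{-1/2}$, so that the bare determinant is $\det C\prod_k(\lambda_k+s)$. Put $p=\sum_{\lambda_k<0}|\lambda_k|$. We claim that
\begin{equation}
\det M(s)=\det C\;b(s)\prod_k\big(|\lambda_k|+Y_k(s)\big), \label{fact}
\end{equation}
where $Y_k$ and $b$ are analytic for $\re s>0$ and satisfy
\begin{equation}
\re Y_k\ge\re s,\quad |b|\le1,\quad |b(t)|\ge1-\frac{2p}{t} \label{prop}
\end{equation}
for $t>2p$. In the passive case $b=1$.

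To prove this, apply a constant real congruence that makes $C=I$ and $A=\mathrm{diag}(\lambda_k)$. Let $A_-=(|A|-A)/2$ and $M'=M+2A_-$. By (\ref{q}), every complex vector $v$ satisfies
\begin{equation}
\re\,(v^*M'v)\ge\sum_j(|\lambda_j|+\re s)|v_j|^2. \label{accr}
\end{equation}
In particular, the leading principal minors $\Delta_k$ of $M'$ do not vanish (we set $\Delta_0=1$). Choose $v$ with $v_k=1$, $v_j=0$ for $j>k$, and $(M'v)_j=0$ for $j<k$. The Schur complement formula gives $\Delta_k/\Delta_{k-1}=v^*M'v$. By (\ref{accr}), the function $Y_k=\Delta_k/\Delta_{k-1}-|\lambda_k|$ has real part at least $\re s$. The product in (\ref{fact}) telescopes to $\det M'$, and the remaining factor is
\begin{equation*}
b=\det(I-X),\qquad X=2A_-^{1/2}M'^{-1}A_-^{1/2}.
\end{equation*}
For any vector $z$ and $v=M'^{-1}A_-^{1/2}z$, inequality (\ref{accr}) gives
\begin{equation*}
|z-Xz|^2=|z|^2-4\re\,(v^*M'v)+4v^*A_-v\le|z|^2,
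\end{equation*}
so $|b|\le1$. It also gives $\|M'(t)^{-1}\|\le1/t$. The trace norm of $X(t)$, which bounds the sum of the moduli of its eigenvalues, is thus at most $2p/t$. This proves (\ref{fact}) and (\ref{prop}).

Next we turn (\ref{prop}) into bounds on frequency integrals, in the manner of \cite{littlewood,bernland}. Let $H\ge0$ be superharmonic in the right half-plane, and let $\sigma>0$. The value $H(\sigma+t)$ is at least the Poisson integral of $H$ over the line $\re s=\sigma$. Multiplying by $\pi t$ and letting $t\to\infty$, we get
\begin{equation}
\int_{\mathbb R}H(\sigma+i\omega)\,d\omega\le\pi\liminf_{t\to\infty}tH(t). \label{pois}
\end{equation}
For an integrable $f\ge0$ of bounded support, write
\begin{equation*}
\hat f(w)=\frac1\pi\int f(\xi)\,\re\frac1{w-i\xi}\,d\xi
\end{equation*}
for its harmonic extension. If $W$ is analytic, $\re W>0$, and $|W(t)|\ge t$ for $t>0$, then (\ref{pois}) with $H=\hat f\circ W$ gives
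\begin{equation}
\int_{\mathbb R}\hat f\big(W(\sigma+i\omega)\big)\,d\omega\le\int_{\mathbb R}f\,d\xi. \label{sub}
\end{equation}

Now apply (\ref{fact}) to the function $D$ of a ladder. Fix a real level $a$, and choose numbers $a_k$ such that
\begin{equation*}
a-\ln|D_0(i\omega)|=\sum_k\big(a_k-\ln|\lambda_k+i\omega|\big)
\end{equation*}
and no two terms have opposite signs at any $\omega$. If $a=\ln|D_0(i\omega_*)|$ for some $\omega_*>0$, take $a_k=\ln|\lambda_k+i\omega_*|$. Otherwise $a\le\ln|D_0(0)|$, and we can take every $a_k\le\ln|\lambda_k|$. The functions $f_k(\omega)=(a_k-\ln|\lambda_k+i\omega|)_+$ then add up to $(a-\ln|D_0(i\omega)|)_+$.

The function $(a_k-\ln\big||\lambda_k|+w\big|)_+$ is subharmonic for $\re w>0$, vanishes for large $|w|$, and has boundary values $f_k$. It is therefore at most $\hat f_k(w)$. (For $\lambda_k=0$, use monotone convergence as $|\lambda_k|\downarrow0$.) By (\ref{fact}),
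\begin{equation*}
\big(a-\ln|D(s)|\big)_+\le\sum_k\hat f_k\big(Y_k(s)\big)-\ln|b(s)|.
\end{equation*}
Integrate over $\re s=\sigma$, using (\ref{sub}) for each $Y_k$ and (\ref{pois}) for $H=-\ln|b|$. Since $|D|$ is even in $\omega$, the result is
\begin{multline}
\int_0^\infty\big(a+\ln|Z(\sigma+i\omega)|\big)_+d\omega\\
\le\int_0^\infty\big(a+\ln|Z_0(i\omega)|\big)_+d\omega+\pi p. \label{main}
\end{multline}

We pass from ladders to the cable. By Hurwitz's theorem the zeros of $D_0$ are real and at most $G$. The ladder values of $p$ converge to the sum of the positive zeros of $D_0$, which we again call $p$. By Hadamard's factorization, $|D_0(i\omega)|$ increases strictly to infinity for $\omega>0$. The bare ladder moduli also increase with $\omega$, so the integrands on the right of (\ref{main}) have a common bounded support for large $n$. If $D_0$ vanishes to order $m\ge0$ at the origin, then factoring out the $m$ nearby real zeros shows that these moduli are at least $\mathrm{const}\cdot\omega^m$ near $\omega=0$, uniformly for large $n$. Hence the right side converges by dominated convergence. On the left we use Fatou's lemma, first as $n\to\infty$ and then as $\sigma\downarrow0$. Thus (\ref{main}) holds for the cable, with $\sigma=0$.

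Let $E\subset(0,\infty)$ have measure $B\in(0,\infty)$, and take $a=-\ln|Z_0(iB)|$. The left side of (\ref{main}) is at least $aB+\int_E\ln|Z|\,d\omega$. The right side equals $aB+\int_0^B\ln|Z_0|\,d\omega+\pi p$. This is the bound (\ref{law}) below.

To see that the bound is attained when $g\ge0$, put
\begin{equation}
\Lambda(s)=\int_{E\cup(-E)}\frac{d\omega}{s-i\omega},\qquad \theta(s)=B\cot\frac{\Lambda(s)}2. \label{theta}
\end{equation}
Since $0<\re\Lambda<\pi$ and $t\Lambda(t)\to2B$, we have $\re\theta>0$ and $\theta(t)/t\to1$. By the Herglotz representation, any analytic function with these two properties has real part at least $\re s$. We use this fact in all the examples below. In particular, $q=g+\theta(s)c$ has the form (\ref{q}), and for this membrane $Z=Z_0\circ\theta$.

Almost everywhere on the imaginary axis $\Lambda$ has a finite nonzero limit, with real part $\pi$ on $E\cup(-E)$ and $0$ elsewhere. Hence $\theta(i\omega)=i\xi(\omega)$ with $\xi$ real, and $|\xi|<B$ exactly on $E\cup(-E)$. Apply (\ref{sub}) with $W=\theta$ and continuous $f$, and let $\sigma\downarrow0$. This shows that $\xi$ carries Lebesgue measure on $E\cup(-E)$ to a measure dominated by Lebesgue measure on $[-B,B]$. Both have mass $2B$, so they coincide, an instance of the Boole--Letac theorem \cite{letac}. We have proved the following.

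\begin{theorem}\label{t1}
For every dendrite (\ref{q}) and every set $E\subset(0,\infty)$ of measure $B\in(0,\infty)$,
\begin{equation}
\int_E\ln|Z(i\omega)|\,d\omega\le\int_0^B\ln|Z_0(i\omega)|\,d\omega+\pi p, \label{law}
\end{equation}
where $p$ is the sum of the growth rates of the unstable modes of the bare cable. If $g\ge0$, then $p=0$, and for every $c$, $g$ and $E$ equality holds for $y=(\theta(s)-s)c$.
\end{theorem}

For a single band $E=[\omega_1,\omega_2]$, formula (\ref{theta}) gives $\theta=s+\omega_1\omega_2/s$. An optimal membrane is then an ideal inductance, which is the lossless limit of the current in (\ref{lk}). It is tuned to the same frequency everywhere, whatever the taper. No gradient of tuning along the dendrite does better.

The term $\pi p$ resembles the contribution of unstable poles to Bode's sensitivity integral \cite{freudenberg}, and it limits what amplification can add. Take $c=\bar c\,dx$ and $g=-Gc$, with $y$ arbitrary, and put $\tau=\bar cR^2$. Then $D_0=\kappa\sinh\kappa R$ with $\kappa^2=\bar c(s-G)$. As $R\to\infty$,
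\begin{gather*}
\pi p=\pi\sum_{k\ge0}\Big(G-\frac{\pi^2k^2}{\tau}\Big)_+=\tfrac23G^{3/2}\sqrt\tau+O(1),\\
\int_0^B\ln|D_0|\,d\omega=\sqrt\tau\int_0^B\re\sqrt{i\omega-G}\,d\omega+O(1).
\end{gather*}
Therefore (\ref{law}) becomes
\begin{equation*}
\int_E\ln|Z|\,d\omega\le-\tfrac23\sqrt\tau\,\im\,(iB-G)^{3/2}+O(1).
\end{equation*}
The imaginary part is positive when $G<B/\sqrt3$. In that case the geometric mean of $|Z|$ over $E$ decays exponentially with length for all kinetics. If instead $G\ge B$, take $q=(\sqrt{\theta^2+G^2}-G)c$. Its density avoids $(-\infty,0]$ for $\re s>0$, so there are no exponentially growing modes. On $E$ the density lies in $[-\bar cG,0]$, so $|Z|\ge(\bar cG)^{-1/2}$ at every length. This marginally stable cable is akin to the critical media of \cite{laughlin}. The negative conductance per unit capacitance needed to prevent exponential attenuation thus lies between $B/\sqrt3$ and $B$. We have not determined its exact value.

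From now on the dendrite is passive, and we add independent white Gaussian noise sources. These are membrane currents with a finite intensity measure $\nu(dx)$, axial electromotive forces with an integrable intensity $\eta(x)$, and read-out noise of intensity $\nu_*$ added to the somatic voltage. Referred to the synaptic input, the noise spectrum is $N(i\omega)$, where
\begin{equation}
N(s)=\int|u|^2d\nu+\int|J|^2\eta\,dx+\nu_*|D|^2. \label{noise}
\end{equation}
The capacity at input power $P$ is \cite{shannon}
\begin{equation*}
\Cp(P)=\sup_S\frac1{2\pi}\int_0^\infty\ln\Big(1+\frac{S(\omega)}{N(i\omega)}\Big)d\omega,
\end{equation*}
where $S\ge0$ and $\int S\,d\omega\le P$. The bare cable is given the same sources. Any further independent noise from the added currents or from side branches can only lower $\Cp$. We may assume $\nu_*>0$, since the case $\nu_*=0$ follows by monotone convergence.

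For every $\mu>0$ we have
\begin{equation}
\ln(1+S/N)\le S/\mu+\Phi_\mu(N), \label{water}
\end{equation}
with equality when $S=(\mu-N)_+$. Here
\begin{align}
\Phi_\mu(N)&=\int_0^\infty\Big(\ln\frac\mu N-v\Big)_+e^{-v}dv \label{phi1}\\
&=\int_0^\mu\mathbf 1_{\{N<\ell\}}\Big(\frac1\ell-\frac1\mu\Big)d\ell. \label{phi2}
\end{align}
Suppose first that there is only read-out noise, so that $N=\nu_*|Z|^{-2}$. Then (\ref{main}) and (\ref{phi1}) give $\int\Phi_\mu(N)\,d\omega\le\int\Phi_\mu(N_0)\,d\omega$. Choosing $\mu$ so that $\int(\mu-N_0)_+d\omega=P$ and integrating (\ref{water}), we obtain $\Cp(P)\le\Cp_0(P)$.

For distributed noise we return to a ladder and move $\nu$ to the nodes as well. By (\ref{fact}), $N$ is a finite sum of terms $N_m=\mathrm{const}\cdot\prod_k|\lambda_{mk}+Y_{mk}|^2$ with $\lambda_{mk}\ge0$. Fix $B>0$. For $\lambda\ge0$ and $\re Y>0$, the weighted inequality of arithmetic and geometric means gives
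\begin{equation*}
|\lambda+Y|^2\ge\lambda^2+|Y|^2\ge(\lambda^2+B^2)\,|Y/B|^{2B^2/(\lambda^2+B^2)}.
\end{equation*}
Use this in every factor. Then apply the inequality of means once more, to the sum over $m$, with weights $N_{m,0}(iB)/N_0(iB)$. We find
\begin{equation*}
N(s)\ge N_0(iB)\prod_{m,k}|Y_{mk}(s)/B|^{w_{mk}}
\end{equation*}
with exponents $w_{mk}\ge0$ that do not depend on $s$. Let $w$ be their sum. If $w=0$, then $N\ge N_0(iB)$ everywhere. Otherwise form the geometric mean $W=\prod Y_{mk}^{w_{mk}/w}$ with principal powers. It satisfies $\re W>0$ and $|W(t)|\ge t$. Moreover, $N(s)<N_0(iB)$ implies $|W(s)|<B$.

From any point of the half-disc $|W|<B$, the segment $[-iB,iB]$ subtends more than a right angle. So $\hat f\ge1$ there for $f=2\cdot\mathbf 1_{[-B,B]}$. By (\ref{sub}), the real $\omega$ with $N(\sigma+i\omega)<N_0(iB)$ form a set of measure at most $4B$. Fatou's lemma carries this bound to the cable and to $\sigma=0$. Also $N_0(i\omega)$ is nondecreasing for $\omega>0$, because this is true on ladders. Given a level $\ell$, let $B$ decrease to the measure of $\{\omega>0:N_0<\ell\}$. Since $N$ is even in $\omega$, we get
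\begin{equation}
|\{\omega>0:N<\ell\}|\le2\,|\{\omega>0:N_0<\ell\}|. \label{two}
\end{equation}
By (\ref{phi2}), $\int\Phi_\mu(N)\,d\omega\le2\int\Phi_\mu(N_0)\,d\omega$. Choosing $\mu$ so that $\int(\mu-N_0)_+d\omega=P/2$ and integrating (\ref{water}), we obtain $\Cp(P)\le2\Cp_0(P/2)$.

The factor two cannot be lowered. Take $n$ unit capacitances separated by resistances $h$, with $g=0$. Fix $0<\beta<1$ and choose $h$ with $\beta+4/h<1$. Give each compartment Bode's admittance $Y=(s+\sqrt{s^2+4\beta^2})/2$ \cite{bode}, whose modulus is $\beta$ for $0<\omega<2\beta$. Let $\nu$ be a unit mass at the synapse, $\eta=0$ and $\nu_*=h^{2-2n}$. Then $N=1+\prod_k|\lambda_k+Y|^2$ with $0\le\lambda_k\le4/h$. As $n\to\infty$, $N\to1$ uniformly on $[0,2\beta]$, whereas $N_0\ge1+\omega^{2n}$. A flat input spectrum for $\Cp$, and (\ref{water}) with $\mu=1+P$ for $\Cp_0$, give
\begin{align*}
\liminf 2\pi\,\Cp(P)&\ge2\beta\ln\big(1+P/(2\beta)\big),\\
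\limsup 2\pi\,\Cp_0(P)&\le\ln(1+P).
\end{align*}
Thus $\Cp(P)/\Cp_0(P/2)$ approaches $2$ as $\beta\to1$. So does $\Cp(P)/\Cp_0(P)$ if we also let $P\to\infty$. Together these results give the second theorem.

\begin{theorem}\label{t2}
Let the dendrite (\ref{q}) be passive. With white read-out noise alone, $\Cp(P)\le\Cp_0(P)$ for every $P>0$. With any white noise sources (\ref{noise}),
\begin{equation*}
\Cp(P)\le2\,\Cp_0(P/2).
\end{equation*}
The supremum of $\Cp(P)/\Cp_0(P)$ over passive dendrites, such sources and powers equals $2$.
\end{theorem}

We finally consider travelling waves and their range. In a passive dendrite, the power flux $Q=\re(\bar uJ)$ satisfies
\begin{equation*}
dQ=|J|^2dx+|u|^2\re q(dx)\ge|J|^2dx.
\end{equation*}
Hence $(|u|^2)'=2Q\ge0$ and $|u|\ge1$. The phase $\varphi=\arg u$ has derivative $\im(\bar uJ)/|u|^2$, so
\begin{equation*}
|J|^2=Q^2/|u|^2+|u|^2\varphi'^2\ge2Q|\varphi'|.
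\end{equation*}
For any two points $x<x'$ it follows that
\begin{equation}
Q(x')\ge Q(x)\exp\Big(2\int_x^{x'}|\varphi'|\,d\xi\Big). \label{phase}
\end{equation}
Here the signal runs from $x'$ to $x$, and reversing the coordinate covers the other direction. A steadily driven wave therefore loses at least a factor $e^{4\pi}$ in power, about $54$~dB, per wavelength. This applies to (\ref{lk}). The unbounded propagation distance found in \cite{lk} refers to modes of real wavenumber that decay in time, and it does not describe the response to a sustained input.

Suppose now that $g$ has atoms $g_1>0$ at $x=0$ and $g_2>0$ at $x=R$, representing the source and the load. Define the attenuation
\begin{equation*}
\alpha(\omega)=-\ln\big(2\sqrt{g_1g_2}\,|Z(i\omega)|\big),
\end{equation*}
so that $e^{-2\alpha}$ is the fraction of the available power delivered to the load. Let $c\ge\bar c(x)dx$ with $\bar c\ge0$ piecewise continuous, and put $\sqrt\tau=\int_0^R\sqrt{\bar c}\,dx>0$. For a uniform cable of length $L$, with length constant $\lambda$ and time constant $\tau_m$, this gives $\tau=\tau_m(L/\lambda)^2$.

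We have $Q(0)\ge g_1$ and $\re[D/u(R)]\ge Q(R-)/|u(R)|^2+g_2$. The latter implies $|D|^2\ge4g_2Q(R-)$. By (\ref{phase}), $\int_0^R|\varphi'|\,dx\le\ln(|D|/(2\sqrt{g_1g_2}))$. Consider the analytic function
\begin{equation*}
F(s)=\frac\pi2+\int_0^R\frac Ju\,dx+\ln\frac{D}{2\sqrt{g_1g_2}\,u(R)},
\end{equation*}
with the principal logarithm. The preceding bounds give $|\im F|<\re F$, and on the imaginary axis $\re F=\alpha+\pi/2$.

For real $s=t$, the measure $q$ is at least $t\bar c\,dx$, and $u$ is increasing and convex. Across an interval of length $\delta$ on which $\bar c\ge c_*$, it therefore grows by at least the factor $\cosh(\delta\sqrt{tc_*})$. Taking lower Riemann sums and using $D\ge g_2u(R)$, we get
\begin{equation}
\liminf_{t\to\infty}F(t)/\sqrt{t}\ge\sqrt\tau. \label{wkb}
\end{equation}

For $\beta>0$, introduce the Schwarz--Christoffel map
\begin{gather*}
\Psi(\zeta)=K\sqrt\beta+\frac12\int_0^\zeta(z^2+\beta^2)^{-1/4}dz,\\
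K=\frac12\int_0^1(1-t^2)^{-1/4}dt=0.5990\ldots
\end{gather*}
It takes the right half-plane conformally onto the part $\re F>K\sqrt\beta$ of the sector $|\im F|<\re F$. The segment $[-i\beta,i\beta]$ goes to the vertical side, and $\Psi(t)\sim\sqrt t$. Let $f=\mathbf 1_{[-\beta,\beta]}$. Define a function on the sector as $\hat f\circ\Psi^{-1}$ in that part and as $1$ in the remaining triangle. It is continuous, at most $1$, and harmonic wherever it is less than $1$, so it is superharmonic.

Let $H$ be its composition with $F$. By (\ref{wkb}), $\limsup tH(t)\le2\beta/(\pi\tau)$. Then (\ref{pois}) and Fatou's lemma show that $\re F(i\omega)<K\sqrt\beta$ on a set of positive frequencies of measure at most $\beta/\tau$. This is the bound (\ref{range}) below.

For the converse take a constant $\bar c$ and $\beta=B$. Let $q$ consist of the two end conductances and $\kappa^2dx$, where $\kappa=\sqrt{\bar c}\,\Psi(\theta(s))$ with $\theta$ from (\ref{theta}). This is a passive dendrite with $c=\bar c\,dx$, because $\Psi(\theta)^2$ has positive real part and is asymptotic to $t$ on the real axis. Solving (\ref{uJ}) gives
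\begin{equation*}
D=(g_1+g_2)\cosh\kappa R+(\kappa+g_1g_2/\kappa)\sinh\kappa R.
\end{equation*}
On $E$ we have $|\im\kappa|\le\re\kappa=K\sqrt{\bar cB}$. Hence $|D|\le\mathrm{const}\cdot e^{K\sqrt{\tau B}}$ there, with a constant independent of $R$. This completes the proof of the last theorem.

\begin{theorem}\label{t3}
Let the dendrite (\ref{q}) be passive, with end conductances $g_1,g_2>0$ and with $\tau$ as above. For every set $E\subset(0,\infty)$ of measure $B\in(0,\infty)$,
\begin{equation}
\mathop{\mathrm{ess\,sup}}_{\omega\in E}\alpha(\omega)\ge K\sqrt{\tau B}-\frac\pi2. \label{range}
\end{equation}
The constant $K$ is sharp. For every $E$, some uniform passive membrane has $\alpha\le K\sqrt{\tau B}+O(1)$ almost everywhere on $E$ as the length tends to infinity.
\end{theorem}

A long uniform classical cable without leak has worst-case attenuation $\sqrt{\tau B/2}+O(1)$ on $[0,B]$. Relative to that cable, at equal bandwidth and equal large attenuation, passive dynamics can extend the range by at most the factor $1/(K\sqrt2)\approx1.18$. For the $25$--$35$~Hz band and $\tau_m=5$~ms considered in \cite{lk}, the worst-case attenuation is at least $0.33\,L/\lambda-\pi/2$, whatever the passive mechanism.

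In summary, the axial resistance and membrane capacitance of a passive linear dendrite set limits that no local kinetics can remove. Resonance can place the passband on any set of frequencies, but the mean logarithmic gain there never exceeds that of the bare cable on a low-pass band of equal width. The best possible gain in capacity is a factor of one under white read-out noise and a factor of two under distributed white noise. These results concern a single input site and small signals. They do not cover coloured noise, non-ohmic axial transport or regenerative spikes. Within the model they apply to charge relaxation, to resonant gating and to any passive mechanism yet to be proposed.

\begin{thebibliography}{99}

\bibitem{rall}
Rall, W. Branching dendritic trees and motoneuron membrane resistivity.
\emph{Exp. Neurol.} {\bf 1}, 491--527 (1959).

\bibitem{manwani}
Manwani, A. \& Koch, C. Detecting and estimating signals in noisy cable structures, II: Information theoretical analysis.
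\emph{Neural Comput.} {\bf 11}, 1831--1873 (1999).

\bibitem{miller}
Miller, D. A. B. \& Ozaktas, H. M. Limit to the bit-rate capacity of electrical interconnects from the aspect ratio of the system architecture.
\emph{J. Parallel Distrib. Comput.} {\bf 41}, 42--52 (1997).

\bibitem{koch}
Koch, C. Cable theory in neurons with active, linearized membranes.
\emph{Biol. Cybern.} {\bf 50}, 15--33 (1984).

\bibitem{hutcheon}
Hutcheon, B. \& Yarom, Y. Resonance, oscillation and the intrinsic frequency preferences of neurons.
\emph{Trends Neurosci.} {\bf 23}, 216--222 (2000).

\bibitem{lk}
Lazarevich, I. A. \& Kazantsev, V. B. Dendritic signal transmission induced by intracellular charge inhomogeneities.
arXiv:1308.0821 (2013).

\bibitem{bode}
Bode, H. W. \emph{Network Analysis and Feedback Amplifier Design}.
(Van Nostrand, New York, 1945).

\bibitem{fano}
Fano, R. M. Theoretical limitations on the broadband matching of arbitrary impedances.
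\emph{J. Franklin Inst.} {\bf 249}, 57--83, 139--154 (1950).

\bibitem{nie}
Nie, D. \& Hochwald, B. M. Broadband matching bounds for coupled loads.
\emph{IEEE Trans. Circuits Syst. I} {\bf 62}, 995--1004 (2015).

\bibitem{han}
Han, N. et al. Causality sum rules in conventional scattering matrices.
arXiv:2608.10427 (2026).

\bibitem{bernland}
Bernland, A., Luger, A., Gustafsson, M. Sum rules and constraints on passive systems.
\emph{J. Phys. A} {\bf 44}, 145205 (2011).

\bibitem{littlewood}
Littlewood, J. E. On inequalities in the theory of functions.
\emph{Proc. London Math. Soc.} {\bf 23}, 481--519 (1925).

\bibitem{garnett}
Garnett, J. B. \emph{Bounded Analytic Functions}.
(Academic Press, New York, 1981).

\bibitem{letac}
Letac, G. Which functions preserve Cauchy laws?
\emph{Proc. Amer. Math. Soc.} {\bf 67}, 277--286 (1977).

\bibitem{freudenberg}
Freudenberg, J. S. \& Looze, D. P. Right half plane poles and zeros and design tradeoffs in feedback systems.
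\emph{IEEE Trans. Autom. Control} {\bf 30}, 555--565 (1985).

\bibitem{laughlin}
Laughlin, R. B. Critical waves and the length problem of biology.
arXiv:1504.04430 (2015).

\bibitem{shannon}
Shannon, C. E. Communication in the presence of noise.
\emph{Proc. IRE} {\bf 37}, 10--21 (1949).

\end{thebibliography}
\end{document}
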